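# Adaptive minimax estimation of the ℓ₂-norm in sparse vector model with unknown correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse vector $\theta\in\mathbb R^d$ is observed in Gaussian noise with covariance $\sigma^2\Sigma$, where only the diagonal of $\Sigma$ is given. Wang, Yang and Tsybakov obtained rates for estimating $\|\theta\|_2$ when a bound on the Frobenius norm of $\Sigma$ is available. We show that no such bound is needed. One estimator, using neither $\sigma$ nor any information on the correlations, attains these rates in mean squared error. In the sparse zone, such a risk bound was open even for a given Frobenius norm. The same estimator has optimal deviations at all confidence levels simultaneously. We also find the minimax risk for all $s\le d$, which has a further transition near $s=d$, and the optimal dependence of the detection radius on the error probability.

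**Keywords:** adaptive estimation, correlated noise, deviation bounds, sparsity, unknown noise level.

## 1. Introduction

We study the model
$$Y=\theta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$
where $\sigma>0$ and $\theta$ lies in the set $B_0(s,d)$ of vectors in $\mathbb R^d$ with at most $s$ non-zero entries. The matrix $\Sigma\ne0$ may be singular. Its diagonal entries $\sigma_i^2\in[0,1]$ are known, and its other entries are not. The goal is to estimate $\|\theta\|_2$. The relevant rates are
$$\phi(s,R^2)=\begin{cases}s\log(1+R^2/s^2),&s\le R,\\ R,&s>R,\end{cases}\qquad
\phi^*(s,R^2)=\begin{cases}s\log(1+R^2/s^2),&s\le R,\\ \dfrac{s}{1\vee\log(s/R)},&s>R.\end{cases}$$

For $\Sigma=I$, Collier, Comminges and Tsybakov [5] showed that the minimax quadratic risk is of order $\sigma^2\phi(s,d)$ if $\sigma$ is known. Comminges et al. [6] obtained $\sigma^2\phi^*(s,d)$ for unknown $\sigma$ and $s/d$ below a small constant. Kotekal and Gao [11] extended the associated rate of variance estimation to $s<d/2$. For dependent noise, testing and estimation under equicorrelation are treated in [10, 12], and empirical Bayes estimation in [8].

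The closest work is that of Wang, Yang and Tsybakov [17]. Their estimators take $\rho=\|\Sigma\|_F$, or an upper bound on it, as an input. For known $\sigma$, they obtain the quadratic risk $\sigma^2\phi(s,\rho^2)$. For unknown $\sigma$, their Theorems 6–8 give the rate $\sigma^2\phi^*(s,\rho^2)$ when $s/d$ is small and the $\sigma_i$ are bounded away from zero. In the sparse zone $s\le\rho$, this rate is proved in probability, in general with an estimator that depends on the confidence level. Their bound in expectation reaches it under the further conditions that $\rho^2\lesssim sd$ and that the smallest eigenvalue of $\Sigma$ is bounded below.

We improve these results in four ways.

1. **The Frobenius norm need not be known.** For known and for unknown $\sigma$, our estimators attain the rate corresponding to the true value of $\|\Sigma\|_F$ (Theorems 1 and 4).
2. **The rate $\phi^*$ holds in mean squared error in both zones.** No condition on the spectrum of $\Sigma$ and no lower bound on the $\sigma_i$ is required. It suffices that $s\le\alpha\operatorname{tr}\Sigma$ for any fixed $\alpha<1$ (Theorem 4).
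3. **The same estimators are optimal at all confidence levels** (Theorems 2 and 5).
4. **The minimax risk is found for every $s\le d$.** For unknown $\sigma$ and correlation matrices with $\|\Sigma\|_F\le\rho$, the risk divided by $\sigma^2$ is of order $d\wedge\{(1-s/d)^{-2}\phi^*(s,\rho^2)\}$ (Theorem 6).

The only tuning parameter left is $s$. Proposition 1 shows that it cannot be removed when $\sigma$ is unknown.

A main difficulty in [17] is that the threshold depends on a variance estimator that is correlated with the data. We avoid it by using deterministic thresholds $u$ and estimating the centering term separately at each of them. The resulting bias is of order $u\sqrt s$, a known quantity. This lets us choose $u$ without knowing the size of the stochastic error.

Section 2 treats known $\sigma$. Section 3 estimates the centering term, and Section 4 applies this to unknown $\sigma$. Testing is discussed in Section 5, and the proofs are collected in Section 6.

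**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^t}=(\mathbf E|X|^t)^{1/t}$, and $Z$ for a standard normal variable. The support of $\theta$ is $S$. We set $D=\operatorname{tr}\Sigma$ and $\mathcal U=\{2^\ell:\ell\in\mathbb Z\}$. The constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ are absolute. For $t\ge1$, define
$$\psi(t)=\phi(s,\rho^2t)+(s\wedge\lambda)t,\qquad \psi^*(t)=\phi^*(s,\rho^2t)+(s\wedge\lambda)t.$$
In statements about one matrix, $\rho=\|\Sigma\|_F$ and $\lambda=\lambda_{\max}(\Sigma)$. In minimax statements, $\rho$ and $\lambda$ are the parameters of the class
$$\mathcal M(\rho,\lambda)=\{\Sigma\succeq0:\ \Sigma_{ii}=1\text{ for all }i,\ \|\Sigma\|_F\le\rho,\ \lambda_{\max}(\Sigma)\le\lambda\}.$$
We call $(\rho,\lambda)$ *admissible* if $\lambda\ge1$, $\rho\le d$ and $d+(\lambda-1)^2\le\rho^2\le d\lambda$. The two norms of any correlation matrix form an admissible pair. For $\sqrt d\le\rho\le d$, the class $\mathcal M_\rho$ of [17], which constrains only the Frobenius norm, equals $\mathcal M(\rho,\lambda_\rho)$ with $\lambda_\rho=1+\sqrt{\rho^2-d}$. This pair is also admissible.

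## 2. Estimating the ℓ₂-norm when σ is known and the correlations are not

For $u>0$ and $x\ge0$, let
$$F(u)=\sum_{i=1}^d(|Y_i|-\sigma_iu)_+^2,\qquad A(x)=\mathbf E(\sqrt x\,|Z|-1)_+^2 .$$
The mean of $F(u)$ at $\theta=0$ is $Du^2A(\sigma^2/u^2)$. Thus
$$\hat Q(u)=F(u)-Du^2A(\sigma^2/u^2)$$
is a soft-thresholding analogue of the estimators of $\|\theta\|^2$ in [5, 17].

We combine the thresholds by the following rule. Take $w>0$ and statistics $Q(u)\in[-\infty,\|Y\|^2]$, $u\in\mathcal U$, and set
$$\mathcal J(u)=\Big\{z\ge0:\ \big|z-\sqrt{Q(u')_+}\big|\le2wu'\ \text{ for all }u'\in\mathcal U,\ u'\ge u\Big\}.$$
These compact sets are nested, and $0\in\mathcal J(u)$ for large $u$. Hence the non-empty ones have a common point. Let $\operatorname{Sel}(Q,w)$ be the smallest such point.

This is Lepski's method [13] in its interval form (cf. [4, Section 3]), except that the widths come from the bias and not from the stochastic error. We define
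$$\hat N=\operatorname{Sel}(\hat Q,3\sqrt s).$$

**Theorem 1.** *For all $1\le s\le d$, $\theta\in B_0(s,d)$, $\Sigma$ and $t\ge1$,*
$$\mathbf P\big((\hat N-\|\theta\|)^2>C\sigma^2\psi(t)\big)\le e^{-t}.$$
*In particular, $\mathbf E(\hat N-\|\theta\|)^2\lesssim\sigma^2\phi(s,\|\Sigma\|_F^2)$.*

So the risk bound for the norm in [17, Theorem 1] holds without knowledge of $\|\Sigma\|_F$. The deviation bound is sharp in all its parameters.

**Theorem 2.** *For all $1\le s\le d$, admissible $(\rho,\lambda)$, $\sigma>0$ and $t\ge3$,*
$$\inf_{\hat T}\ \sup_{\theta\in B_0(s,d),\ \Sigma\in\mathcal M(\rho,\lambda)}\mathbf P\big((\hat T-\|\theta\|)^2\ge c\sigma^2\psi(t)\big)\ge e^{-t}.$$
*The infimum is over all estimators, including those that depend on $\sigma,\rho,\lambda$ and $t$.*

**Remark 1.** The lower bounds in [17] are stated for an arbitrary monotone loss, and hence for any multiple of the rate. The multiple must in fact be small enough. For $s=1$ and $\Sigma=I$, the error of $\max_i|Y_i|$ is below $2\sigma\sqrt{\log(1+d)}$ with probability tending to one. This does not affect the quadratic rates in [17], but we prove all our lower bounds directly.

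## 3. Estimating the contribution of the noise

From now on $\sigma$ is unknown, except in Section 5. Assume that $s<D$ and put
$$\delta=s/D,\qquad a=(1-\delta)^{-1}.$$
The statistic $\hat Q(u)$ involves $\sigma$ only through $A(x)$, where $x=\sigma^2/u^2$. Since
$$A(x)=A(x\wedge1)+A(x\vee1)-A(1),$$
we can estimate $x\wedge1$ and $x\vee1$ separately. In sums involving division by $\sigma_i$, the terms with $\sigma_i=0$ are omitted.

### 3.1. Thresholds above the noise level

The function
$$\Lambda(y)=2(|y|-1)_+^2-3(|y|-2)_+^2+(|y|-4)_+^2$$
is non-decreasing in $|y|$ and takes values in $[0,6]$. The signal therefore has bounded influence on
$$G(u)=\frac{2F(u)-3F(2u)+F(4u)}{Du^2}=\frac1D\sum_i\sigma_i^2\Lambda\Big(\frac{Y_i}{\sigma_iu}\Big).$$
The function $B(x)=\mathbf E\Lambda(\sqrt xZ)$ is continuous and strictly increasing, with $B(0)=0$. We estimate $x\wedge1$ by
$$\hat x(u)=B^{-1}\big(G(u)\wedge B(1)\big).$$
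This need not be an accurate estimator of $x\wedge 1$. What matters is that $A\circ B^{-1}$ is 1-Lipschitz on $[0,B(1)]$, so that $A(\hat x(u))$ is accurate.

### 3.2. Thresholds below the noise level

For $\vartheta\in\mathbb R^d$, let $\mathcal C_\vartheta(\omega)=D^{-1}\sum_i\sigma_i^2\cos(\omega\vartheta_i/\sigma_i)$. With $n=\lceil4a\rceil$ and $\omega_j=j/n$, define
$$\hat y(u)=\min_{1\le j\le n}\ \frac2{\omega_j^2}\log\frac{1+\delta}{\mathcal C_Y(\omega_j/u)_+}\in[0,\infty].$$
Variance estimators based on the empirical characteristic function appear in [2, 3, 6, 17]. The idea of optimizing over the frequency comes from [11]. Our analysis averages over frequencies with a triangular kernel, as in [9, 3].

With the convention $A(\infty)=\infty$, set
$$\hat A(u)=A(\hat x(u))+A(1\vee\hat y(u))-A(1)\ \ge0.$$

**Theorem 3.** *There is an absolute constant $K_1$ with the following property. Let $s<D$, $\theta\in B_0(s,d)$, $\sigma>0$ and $t\ge2$. With probability at least $1-4e^{-t}$,*
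$$|\hat A(u)-A(\sigma^2/u^2)|\le1500\,a^2\delta$$
*for all $u\in\mathcal U$ such that $su^2\ge K_1\sigma^2\psi^*(a^8t)$.*

We have not optimized the numerical constants.

## 4. Estimating the ℓ₂-norm when the noise level is also unknown

Define
$$\hat Q^*(u)=F(u)-Du^2\hat A(u),\qquad \hat N^*=\operatorname{Sel}(\hat Q^*,40a\sqrt s).$$
This estimator is a function of $Y$, $s$ and the diagonal of $\Sigma$ only. Our main result is the following.

**Theorem 4.** *For all $\Sigma$, $s<\operatorname{tr}\Sigma$, $\theta\in B_0(s,d)$, $\sigma>0$ and $t\ge1$,*
$$\mathbf P\big((\hat N^*-\|\theta\|)^2>C\sigma^2a^2\psi^*(a^8t)\big)\le e^{-t}.\tag{1}$$
*In particular, if $s\le\alpha\operatorname{tr}\Sigma$ with $\alpha<1$, there is a constant $C_\alpha$ depending only on $\alpha$ such that*
$$\mathbf P\big((\hat N^*-\|\theta\|)^2>C_\alpha\sigma^2\psi^*(t)\big)\le e^{-t}\quad\text{for all }t\ge1,\tag{2}$$
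$$\mathbf E(\hat N^*-\|\theta\|)^2\le C_\alpha\sigma^2\phi^*(s,\|\Sigma\|_F^2).\tag{3}$$

**Remark 2.** The proofs of Theorems 1, 3 and 4 use sparsity only through $\sum_{i\in S}\sigma_i^2\le s$, and they do not need $s$ to be an integer. One may therefore replace $s$ everywhere by the sum of the $s$ largest $\sigma_i^2$. If $\min_i\sigma_i^2\ge c_*$ and $s\le\alpha d$, this replacement gives $a\le1/(c_*(1-\alpha))$. Thus the whole setting of [17, Theorems 6–8] is covered.

The bound (2) cannot be improved, even by estimators that know $\rho$, $\lambda$ and $t$.

**Theorem 5.** *For all $1\le s\le d$, admissible $(\rho,\lambda)$ and $t\ge3$,*
$$\inf_{\hat T}\ \sup_{\theta\in B_0(s,d),\ \Sigma\in\mathcal M(\rho,\lambda),\ \sigma>0}\mathbf P\big((\hat T-\|\theta\|)^2\ge c\sigma^2\psi^*(t)\big)\ge e^{-t}.$$

The leading factor $a^2$ in (1) also has the right order, up to the point where the trivial estimator $\|Y\|$ becomes optimal.

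**Theorem 6.** *For all $1\le s\le d$ and $\sqrt d\le\rho\le d$,*
$$\inf_{\hat T}\ \sup_{\theta\in B_0(s,d),\ \Sigma\in\mathcal M_\rho,\ \sigma>0}\frac{\mathbf E(\hat T-\|\theta\|)^2}{\sigma^2}\ \asymp\ d\wedge\frac{\phi^*(s,\rho^2)}{(1-s/d)^2},$$
*where the right-hand side equals $d$ for $s=d$. The rate is attained by $\|Y\|$ if the minimum equals $d$, and by $\hat N^*$ otherwise.*

For $s\ge d/2$, a risk of smaller order than $\sigma^2d$ is thus possible exactly when the guaranteed number of zeros, $d-s$, is of larger order than $d/\sqrt{\log(ed/\rho)}$.

Finally, adaptation to $s$ in addition to $\sigma$ has a polynomial cost.

**Proposition 1.** *Let $s<d$, and let $\Sigma$ be block diagonal with two all-ones blocks of sizes $s$ and $d-s$. Suppose that, for all $\sigma>0$, the quadratic risk of $\hat T$ is at most $\sigma^2R_0$ at $\theta=0$ and at most $\sigma^2R_1$ on $B_0(s,d)$. Then $R_0^2(R_1+s)\ge s^3/144$.*

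For example, let $s=\lfloor d/2\rfloor$ with $d$ large. An estimator attaining the rate $\log d$ for sparsity one has $R_1\gtrsim d^3/\log^2d$, while the optimal rate for sparsity $s$ is $d$.

## 5. Optimal testing at all error levels

Let $\sigma$ be known. Consider testing $\theta=0$ against $\theta\in B_0(s,d)$, $\|\theta\|\ge r$, with $\Sigma$ ranging over $\mathcal M_\rho$ under both hypotheses. As in [17], let $r^*_\eta$ be the infimum of the radii $r$ for which the sum of the two maximal error probabilities can be made at most $\eta$. Corollary 1 of [17] gives $r^*_\eta$ up to factors depending on $\eta$. We determine this dependence.

**Corollary 1.** *Let $1\le s\le d$, $\sqrt d\le\rho\le d$ and $0<\eta\le e^{-3}$. Then*
$$(r_\eta^*/\sigma)^2\asymp\phi\big(s,\rho^2\log(1/\eta)\big)+(s\wedge\lambda_\rho)\log(1/\eta).$$
*For $\rho^2\ge2d$, this is of order $\phi(s,\rho^2)+(s\wedge\rho)\log(1/\eta)$.*

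## 6. Proofs

### 6.1. Preliminary lemmas

**Lemma 1.** *Both $\phi(s,R^2)$ and $\phi^*(s,R^2)$ are non-decreasing in $s$ and in $R$ up to an absolute factor, and $(s\wedge R)\log2\le\phi\le\phi^*$. For $f\in\{\phi,\phi^*\}$ and $b\ge1$,*
$$f(s,R^2b)\lesssim f(s,R^2)+(s\wedge R)b.\tag{4}$$
*Consequently $\psi(bt)\lesssim b\psi(t)$ and $\psi(t)\lesssim t\phi(s,\rho^2)$, and likewise for $\psi^*$ and $\phi^*$.*

*Proof.* The first assertions follow from the definitions, which also give
$$\phi(s,R^2)\asymp s\log(1+R/s),\qquad\phi^*(s,R^2)\asymp s\,\frac{\log(e+R/s)}{\log(e+s/R)}.$$
If $s\le R$, replacing $R$ by $R\sqrt b$ adds a term of order at most $s\log b$. If $s>R$, then $\phi(s,R^2b)\lesssim R\sqrt b$.

It remains to treat $\phi^*$ for $s>R$. If $b\le s/R$, then $s/(R\sqrt b)\ge\sqrt{s/R}$, so the order of $\phi^*$ does not change. If $b>s/R$, then $\phi^*(s,R^2b)\lesssim s+R\sqrt b\le2Rb$. This proves (4). The last assertions follow from (4), since $s\wedge R\lesssim f(s,R^2)$ and $\lambda\lesssim\rho$. ∎

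We use the Gaussian Poincaré inequality and three other standard facts.

* Gaussian concentration gives, for $\xi\sim\mathcal N(0,\Gamma)$,
$$\mathbf P\big(\|\xi\|^2>2\operatorname{tr}\Gamma+4\lambda_{\max}(\Gamma)t\big)\le e^{-t}.\tag{5}$$
* Gebelein's inequality [7] states that, for a Gaussian pair $(\xi_1,\xi_2)$ and square integrable $f(\xi_1)$ and $g(\xi_2)$, we have $|\operatorname{Corr}(f(\xi_1),g(\xi_2))|\le|\operatorname{Corr}(\xi_1,\xi_2)|$.
* The Maurey–Pisier inequality [15] implies that an integrable, locally Lipschitz function $H$ of a standard Gaussian vector satisfies $\|H-\mathbf EH\|_{L^t}\lesssim\sqrt t\,\big\|\|\nabla H\|\big\|_{L^t}$ for $t\ge2$.

The next lemma iterates the last inequality, following Adamczak and Wolff [1].

**Lemma 2.** *Let $\xi\sim\mathcal N(0,\Gamma)$, and let the functions $f_i$ have $M$-Lipschitz derivatives. Suppose that $\operatorname{Var}f_i'(\xi_i)\le M_0^2\Gamma_{ii}$, which always holds for $M_0=M$. Put*
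$$b_i=\mathbf Ef_i'(\xi_i),\qquad V=\sqrt{\lambda_{\max}(\Gamma)}\,\|b\|+M_0\|\Gamma\|_F,\qquad H=\sum_i\big(f_i(\xi_i)-\mathbf Ef_i(\xi_i)\big).$$
*Then $\mathbf EH^2\le V^2$, and $\|H\|_{L^t}\lesssim\sqrt t\,V+tM\lambda_{\max}(\Gamma)$ for $t\ge2$.*

*Proof.* Write $\xi=\Gamma^{1/2}X$ with $X$ standard Gaussian. The gradient of $H$ in $X$ has norm $g=\|\Gamma^{1/2}(f_i'(\xi_i))_i\|$. Gebelein's inequality gives $|\operatorname{Cov}(f_i'(\xi_i),f_j'(\xi_j))|\le M_0^2|\Gamma_{ij}|$. Hence
$$\mathbf Eg^2\le b^\top\Gamma b+M_0^2\|\Gamma\|_F^2\le V^2,$$
and the Poincaré inequality gives the first claim.

The function $g$ is $M\lambda_{\max}(\Gamma)$-Lipschitz in $X$. By the Maurey–Pisier inequality, $\|g\|_{L^t}\lesssim V+\sqrt tM\lambda_{\max}(\Gamma)$. Applying the same inequality to $H$ gives the second claim. ∎

**Lemma 3.** *Let $u_*\in\mathcal U$. If $|Q(u)-\|\theta\|^2|\le(wu)^2+wu\|\theta\|$ for all $u\in\mathcal U$ with $u\ge u_*$, then $|\operatorname{Sel}(Q,w)-\|\theta\||\le4wu_*$.*

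*Proof.* For these $u$ we have $Q(u)\le(\|\theta\|+wu)^2$. If $\|\theta\|\ge2wu$, we also have $Q(u)\ge(\|\theta\|-2wu)^2$. Hence $|\sqrt{Q(u)_+}-\|\theta\||\le2wu$, that is, $\|\theta\|\in\mathcal J(u_*)$. This set is then non-empty, so it contains $\operatorname{Sel}(Q,w)$. Its diameter is at most $4wu_*$. ∎

### 6.2. Proofs for Section 2 (known σ)

Write $F(u)-\mathbf EF(u)=W_0(u)+W_1(u)$, where $W_0$ collects the terms with $i\notin S$ and $W_1$ those with $i\in S$.

**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $t\ge2$ and $\mathcal U_*=\{u\in\mathcal U:su^2\ge K\sigma^2\psi(t)\}$. With probability at least $1-2e^{-t}$, for all $u\in\mathcal U_*$,*
$$|W_0(u)|\le su^2,\qquad|\hat Q(u)-\|\theta\|^2|\le2su^2+3u\sqrt s\,\|\theta\|.$$

*Proof.* We use only that $\mathcal U$ is a geometric grid with ratio 2, so we may rescale to $\sigma=1$. Let $r=\rho\sqrt t$ and $K\ge2$.

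*Coordinates outside $S$.* Apply Lemma 2 to $f_i(y)=(|y|-\sigma_iu)_+^2$. Here $M=2$ and $b=0$. We can take $M_0=2e^{-u^2/4}$, since $\mathbf E(|Z|-u)_+^2\le e^{-u^2/2}$.

Suppose first that $\lambda\le s$. For $u\in\mathcal U_*$,
$$\|W_0(u)\|_{L^t}\lesssim re^{-u^2/4}+\lambda t\lesssim\psi(t).$$
Indeed, $r=\phi(s,r^2)$ if $r<s$. If $r\ge s$, then $u^2\ge2\log(1+r^2/s^2)$, so $re^{-u^2/4}\le s$. By Minkowski's inequality, $\sum_{u\in\mathcal U_*}|W_0(u)|/(su^2)$ has $L^t$-norm $O(1/K)$. For large $K$, Markov's inequality shows that this sum exceeds 1 with probability at most $e^{-t}$.

Suppose next that $\lambda>s$. Then $\rho>s$, and $u^2\ge2\log(1+\rho^2/s^2)+2t\ge4$ on $\mathcal U_*$. Therefore $\mathbf EW_0(u)^2\le4\rho^2e^{-u^2/2}\le4s^2e^{-t}$, and
$$\sum_{u\in\mathcal U_*}\mathbf P\big(|W_0(u)|>su^2\big)\le4e^{-t}\sum_{u\in\mathcal U_*}u^{-4}\le e^{-t}.$$

*Coordinates in $S$.* Take $f_i(y)=(|\theta_i+y|-\sigma_iu)_+^2$ and $\Gamma=\Sigma_{S,S}$, with $M=M_0=2$. We have $|b_i|\le2|\theta_i|$, because $b_i$ is 2-Lipschitz in $\theta_i$ and vanishes at $\theta_i=0$. Since $\operatorname{tr}\Gamma\le s$,
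$$\lambda_{\max}(\Gamma)\le s\wedge\lambda,\qquad\sqrt t\,\|\Gamma\|_F\le r\wedge\sqrt{s(s\wedge\lambda)t}\le (r\wedge s)+(s\wedge\lambda)t\lesssim\psi(t).$$
Lemma 2 gives $\|W_1(u)\|_{L^t}\lesssim\|\theta\|\sqrt{\psi(t)}+\psi(t)$. The sum over $\mathcal U_*$ of $|W_1(u)|/(su^2+u\sqrt s\|\theta\|)$ thus has $L^t$-norm $O(K^{-1/2})$. For large $K$, it exceeds 1 with probability at most $e^{-t}$.

*Bias.* The function $y^2-(|y|-\sigma_iu)_+^2$ is $2\sigma_iu$-Lipschitz. Hence
$$|\mathbf E\hat Q(u)-\|\theta\|^2|\le2u\sum_{i\in S}\sigma_i|\theta_i|\le2u\sqrt s\,\|\theta\|.$$
Adding the three bounds proves the lemma. ∎

**Proof of Theorem 1.** The smallest element $u_*$ of $\mathcal U_*$ satisfies $su_*^2\le4K\sigma^2\psi(t)$. By Lemmas 3 and 4, for $t\ge2$ we have $(\hat N-\|\theta\|)^2\lesssim\sigma^2\psi(t)$ with probability at least $1-2e^{-t}$. For $t\ge1$, apply this with $3t$ in place of $t$ and use Lemma 1. The bound in expectation follows by integration, since $\psi(t)\lesssim t\phi(s,\rho^2)$. ∎

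For the lower bounds, call $\int\min(dP_0,dP_1)$ the *overlap* of two laws. The sum of the two errors of any test between $P_0$ and $P_1$ is at least their overlap. Comparing an estimator with a midpoint gives the following reduction.

> **(R)** Suppose that $\|\theta\|\le b$ under one prior and $\|\theta\|\ge b+g$ under another, and that the corresponding laws of $Y$ have overlap at least $\pi_0$. Then, for any $\hat T$, the supremum of $\mathbf P(|\hat T-\|\theta\||\ge g/2)$ over the supports of the priors is at least $\pi_0/2$.

We also use the block reduction of [17]. Let $\Sigma_m$ be block diagonal with $\lfloor d/m\rfloor$ all-ones blocks of size $m$ and at most one smaller all-ones block. Then $\|\Sigma_m\|_F^2\le md$ and $\lambda_{\max}(\Sigma_m)=m$. If $\theta$ is constant on blocks, the data amount to one independent observation per block.

**Lemma 5.** *Let $\sigma=1$, let $(\rho,\lambda)$ be admissible, and let $J\ge1$ be an integer. There are $\Sigma\in\mathcal M(\rho,\lambda)$ and a prior on $B_0(s,d)$ under which $\|\theta\|^2\gtrsim\psi(J)$, such that the resulting law of $Y$ has overlap at least $4^{-J}$ with $\mathcal N(0,\Sigma)$.*

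*Proof.* The overlap is at least $1/(2(1+\chi^2))$, where $\chi^2$ is the chi-square divergence [16, Lemmas 2.6 and 2.7]. It is therefore enough to have $1+\chi^2\le e^{J/2}$. We give one construction for each term of $\psi(J)$.

*First term.* Let $m=s\wedge\lfloor\rho^2/d\rfloor$, so that $\Sigma_m\in\mathcal M(\rho,\lambda)$. Put $k=\lfloor s/m\rfloor$ and $q=\lfloor\lfloor d/m\rfloor/k\rfloor$. Then $mk\ge s/2$ and $q/k\ge dm/(4s^2)$.

Form $k$ disjoint groups of $q$ full blocks. Independently in each group, choose one block uniformly and give it the value $\pm\mu$ with a random sign. All other entries are zero. With $\cosh(\mu^2)=1+Jq/(2k)$,
$$1+\chi^2=\Big(1+\frac{\cosh(\mu^2)-1}{q}\Big)^k\le e^{J/2},\qquad\|\theta\|^2=mk\mu^2\ge\frac s2\log\Big(1+\frac{\sqrt{Jdm}}{2s}\Big).$$
If $m=\lfloor\rho^2/d\rfloor$, then $dm\ge\rho^2/2$. If $m=s$, the logarithm is $\gtrsim\log(1+Jd/s)\ge\log(1+\rho\sqrt J/s)$. In both cases $\|\theta\|^2\gtrsim\phi(s,\rho^2J)$.

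*Second term.* Let $m=1\vee\lfloor(s\wedge\lambda)/2\rfloor$, and let $\Sigma$ consist of one all-ones block of size $m$ and an identity block. We have $\Sigma\in\mathcal M(\rho,\lambda)$, because $m\le\lambda$ and $m(m-1)\le(\lambda-1)^2$. Let $\theta$ equal $\sqrt{J/2}$ on the first block and zero elsewhere. Then $1+\chi^2=e^{J/2}$ and $\|\theta\|^2\ge(s\wedge\lambda)J/8$. ∎

**Proof of Theorem 2.** Rescale to $\sigma=1$ and apply (R) and Lemma 5 with $J=\lfloor t/3\rfloor$. We have $4^{-J}/2\ge e^{-t}$, and $\psi(J)\gtrsim\psi(t)$ by Lemma 1. ∎

### 6.3. Proofs for Section 3 (contribution of the noise)

Let $D_0=\sum_{i\notin S}\sigma_i^2$, so that $D_0\ge D-s=D/a$. We start with a deterministic property of $\hat y$.

**Lemma 6.** *Fix $u>0$. Suppose that $y\ge0$ and $\vartheta\in\mathbb R^d$ satisfy $\kappa:=\|\vartheta_{S^c}\|^2/(D_0u^2)\le1/4$ and*
$$\big|\mathcal C_Y(\omega_j/u)-e^{-y\omega_j^2/2}\,\mathcal C_\vartheta(\omega_j/u)\big|\le\frac{\delta}{4a}e^{-y/2},\qquad j=1,\dots,n.\tag{6}$$
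*Then $y\le\hat y(u)\le y+2\kappa+1440a^2\delta$.*

*Proof.* Since $\mathcal C_\vartheta\le1$, (6) gives $\mathcal C_Y(\omega_j/u)\le(1+\delta)e^{-y\omega_j^2/2}$ for all $j$. Thus $\hat y(u)\ge y$.

Now take any finite $\Delta$ with $0<\Delta\le\hat y(u)-y$. The definition of $\hat y$ and (6) give
$$\mathcal C_\vartheta(\omega_j/u)\le(1+\delta)e^{-\Delta\omega_j^2/2}+\frac{\delta}{4a},\qquad j=1,\dots,n.\tag{7}$$

If $\delta\le1/8$, we use $j=n$. From $\cos b\ge1-b^2/2$ we get $\mathcal C_\vartheta(1/u)\ge1-2\delta-\kappa/2$. Since $1-3\delta-\kappa/2\ge1/2$,
$$\Delta\le2\log\frac{1+\delta}{1-3\delta-\kappa/2}\le16\delta+2\kappa.$$

If $\delta>1/8$, we use the weights $\pi_j=(1-|j|/n)/n$, $|j|<n$, which sum to 1. The function
$$\sum_{|j|<n}\pi_j\cos(jb/n)=\Big|\frac1n\sum_{l=0}^{n-1}e^{\mathrm ilb/n}\Big|^2$$
is non-negative and is at least $1-b^2/2$. Apply the first property on $S$ and the second outside $S$, and then use (7). This gives
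$$\frac7{8a}\le\frac{D_0}D\Big(1-\frac\kappa2\Big)\le\sum_{|j|<n}\pi_j\,\mathcal C_\vartheta\Big(\frac j{nu}\Big)\le\frac1n+\frac1{4a}+\frac4n\sum_{j\ge1}e^{-\Delta j^2/(2n^2)}\le\frac1{2a}+4\sqrt{\frac\pi{2\Delta}}.$$
Hence $\Delta\le180a^2\le1440a^2\delta$. ∎

**Proof of Theorem 3.** Throughout, $u$ ranges over the set in the theorem, $x=\sigma^2/u^2$ and $r=\rho\sqrt t$. The condition on $u$ reads
$$x\le\frac{s}{K_1\psi^*(a^8t)}.\tag{8}$$
For large $K_1$, Lemma 1 shows that $u$, $2u$ and $4u$ belong to $\mathcal U_*$.

*Step 1: analysis of $\hat x$.* Let $p(\tau)=\mathbf P(|Z|>\tau)$ and $\tau=x^{-1/2}$. Differentiation and integration by parts give $A'(x)=p(\tau)\in[0,1]$. Since $B(x)=2A(x)-12A(x/4)+16A(x/16)$,
$$B'(x)=2p(\tau)-3p(2\tau)+p(4\tau).$$
For $\tau\ge1$ we have $p(2\tau)\le e^{-3\tau^2/2}p(\tau)\le p(\tau)/3$. Thus $B'\ge A'$ on $(0,1]$, and
$$|A(\hat x(u))-A(x\wedge1)|\le|G(u)\wedge B(1)-B(x)\wedge B(1)|\le|G(u)-B(x)|.$$

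The coordinates outside $S$ contribute $2W_0(u)-3W_0(2u)+W_0(4u)$ to $Du^2(G(u)-B(x))$. On the event of Lemma 4, this is at most $30su^2$ in absolute value. The coordinates in $S$ contribute at most $6su^2$ in absolute value, because $0\le\Lambda\le6$. So, with probability at least $1-2e^{-t}$,
$$|A(\hat x(u))-A(x\wedge1)|\le36\delta\quad\text{for all }u.$$
As $A$ is 1-Lipschitz, it remains to show that, with probability at least $1-2e^{-t}$,
$$|(1\vee\hat y(u))-(1\vee x)|\le1441a^2\delta\quad\text{for all }u.\tag{9}$$

*Step 2: proof of (9) for $s\le a^4r$.* Here $\psi^*(a^8t)\ge s\log2+a(s\wedge\lambda)t$. By (8),
$$x\le2/K_1,\qquad xat(s\wedge\lambda)/s\le1/K_1.$$
We use Lemma 6 with $y=0$ and $\vartheta=Y$, for which (6) is trivial. Note that $(\lambda\wedge D_0)/D_0\le a(s\wedge\lambda)/s$. By (5), with probability at least $1-e^{-t}$, for all $u$,
$$\kappa=\frac{x\|\varepsilon_{S^c}\|^2}{D_0}\le x\Big(2+4t\,\frac{\lambda\wedge D_0}{D_0}\Big)\le\frac8{K_1}\le\frac14.$$
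Then $\hat y(u)\le1/2+1440a^2\delta$. Since $x\le1$, (9) follows.

*Step 3: proof of (9) for $s>a^4r$.* Let $L=\log(s/(a^4r))>0$. Now $\lambda\le\rho<s$, and
$$\psi^*(a^8t)=\frac{s}{1\vee L}+a^8\lambda t\ge a(r+\lambda t).$$
By (8),
$$x\le x_*:=(1\vee L)/K_1,\qquad ax(r+\lambda t)\le s/K_1.$$

We treat the leading principal components of the noise as part of the signal. Let $\zeta$ be the projection of $\varepsilon$ on the eigenspaces of $\Sigma$ with eigenvalues above $\rho/\sqrt t$. The remainder $\xi=\varepsilon-\zeta$ is independent of $\zeta$. Its covariance $\Gamma$ satisfies
$$\lambda_{\max}(\Gamma)\le r/t,\qquad\|\Gamma\|_F\le\rho,\qquad\operatorname{tr}(\Sigma-\Gamma)\le\frac{\rho^2}{\rho/\sqrt t}=r.$$
By (5), $\|\zeta\|^2\le2r+4\lambda t$ with probability at least $1-e^{-t}$. We condition on such a value of $\zeta$. For $K_1\ge16$ we then have $ax\|\zeta\|^2\le s/4$.

Set $\vartheta=\theta+\sigma\zeta$, so that $\kappa\le\delta/4$ in Lemma 6. To obtain (9), it suffices to verify (6) with $y=x$ for all $u$, with conditional probability at least $1-e^{-t}$.

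Fix $u$ and $j$, and put $z=\sigma\omega_j/u\le\sqrt x$. We have $D\,\mathcal C_Y(\omega_j/u)=\sum_if_i(\xi_i)$, where
$$f_i(y)=\sigma_i^2\cos\Big(\frac{z(\vartheta_i/\sigma+y)}{\sigma_i}\Big),\qquad\mathbf Ef_i(\xi_i)=\sigma_i^2\cos\Big(\frac{z\vartheta_i}{\sigma\sigma_i}\Big)e^{-z^2\Gamma_{ii}/(2\sigma_i^2)}.$$
The sum of these expectations differs from $De^{-z^2/2}\mathcal C_\vartheta(\omega_j/u)$ by at most $z^2\operatorname{tr}(\Sigma-\Gamma)/2\le xr/2$.

For the fluctuations, apply Lemma 2 with $M=M_0=x$. We have $|b_i|\le\sigma_iz|\sin(z\vartheta_i/(\sigma\sigma_i))|$. This is at most $\sigma_iz$ on $S$ and at most $z^2|\zeta_i|$ outside $S$. Hence $\|b\|^2\le xs+x^2\|\zeta\|^2\le2xs$. Let $E_j(u)$ be $D$ times the left-hand side of (6) with $y=x$. We obtain
$$\|E_j(u)\|_{L^t}\lesssim\sqrt{xrs}+xr\le(\sqrt x+x)\sqrt{rs}.$$

There are $n\le5a$ values of $j$, and the values of $x$ form a geometric sequence bounded by $x_*$. Since $a^2\sqrt{r/s}=e^{-L/2}$, Minkowski's inequality gives
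$$\Big\|\sum_u\sum_{j=1}^n\frac{4ae^{x/2}}{s}E_j(u)\Big\|_{L^t}\lesssim(\sqrt{x_*}+x_*)e^{(x_*-L)/2}\lesssim\frac{(1+L)e^{-L/4}}{\sqrt{K_1}}\lesssim\frac1{\sqrt{K_1}}.$$
For large $K_1$, the double sum is at most 1 with conditional probability at least $1-e^{-t}$. On this event, (6) holds for all $u$. ∎

### 6.4. Proofs for Section 4 (unknown σ)

**Proof of Theorem 4.** Let $t\ge2$. The events of Lemma 4 and Theorem 3 hold together with probability at least $1-6e^{-t}$. On their intersection, for all $u$ as in Theorem 3,
$$|\hat Q^*(u)-\|\theta\|^2|\le1502a^2su^2+3u\sqrt s\,\|\theta\|.$$
Lemma 3 with $w=40a\sqrt s$ gives $(\hat N^*-\|\theta\|)^2\lesssim\sigma^2a^2\psi^*(a^8t)$. Replacing $t$ by $3t$ and using Lemma 1 yields (1) for all $t\ge1$. Lemma 1 also gives $\psi^*(a^8t)\lesssim a^8\psi^*(t)\lesssim a^8t\,\phi^*(s,\rho^2)$. This proves (2), and (3) follows by integration. ∎

For the lower bounds, we hide a change of the noise variance in the prior, as in [2, 6], and we match moments, as in [14]. We use compound Poisson priors, which cover small $s/d$ and $s/d$ close to 1 in one argument. Their jump intensities come from the next lemma.

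**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that, for every integer $N\ge1$, some real sequence $(c_j)_{0<|j|\le N}$ with $c_{-j}=c_j$ satisfies*
$$\sum_j|c_j|j^4\le C_1,\qquad\sum_jc_jj^2=1,\qquad\sum_jc_jj^l=0\quad(1\le l\le N+2,\ l\ne2).$$

*Proof.* Let $P$ be the Bernstein polynomial of degree $N$ of the function $(y-1/2)_+^3$:
$$P(y)=\sum_{l=0}^N\Big(\frac lN-\frac12\Big)_+^3\binom Nly^l(1-y)^{N-l}.$$
Write $P(\sin^2(\omega/2))=\sum_{|j|\le N}e_je^{\mathrm ij\omega}$, with real $e_j=e_{-j}$. We need three properties.

* By Jensen's inequality, $P(y)\ge(y-1/2)_+^3$ on $[0,1]$. Hence $e_0\gtrsim1$.
* By the finite-difference formula for derivatives of Bernstein polynomials, the first three derivatives of $P$ are bounded by 6 on $[0,1]$. Parseval's identity gives $\sum e_j^2j^6\lesssim1$, and the Cauchy–Schwarz inequality then gives $\sum|e_j|j^2\lesssim1$.
* The polynomial $P$ is divisible by $y^{\lfloor N/2\rfloor+1}$. Hence $\sum_je_j=0$ and $\sum_je_jj^l=0$ for $1\le l\le N$.

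The sequence $c_j=-e_j/(e_0j^2)$ has the stated properties, the case $l=1$ following from symmetry. ∎

**Lemma 8.** *There is an absolute constant $K_0\ge e^4$ with the following property. Let $\rho\ge\sqrt d$ and $K_0\rho\le s\le d$. Put $m=\lfloor\rho^2/d\rfloor$, $L=\log(s/\rho)$ and $a=(1-s/d)^{-1}\in(1,\infty]$. Then there are $v\in(0,1]$, $\beta\in[0,C_1]$ and priors $\Pi_0,\Pi_1$ on $B_0(s,d)$ such that:*

*(i) $dv\asymp s(a^2\wedge L)/L$;*

*(ii) $\|\theta\|^2\le dv(\beta+1/4)$ under $\Pi_0$, and $\|\theta\|^2\ge dv(\beta+3/4)$ under $\Pi_1$;*

*(iii) for $\Sigma=\Sigma_m$, the laws of $Y$ under $(\Pi_0,\ \sigma^2=1+v)$ and $(\Pi_1,\ \sigma^2=1)$ have overlap at least $1/2$.*

*Proof.* Let $\delta'=(s/d)\wedge(1-L^{-1/2})$ and $a'=(1-\delta')^{-1}=a\wedge\sqrt L$. Since $L\ge4$, we have $\delta'\ge s/(2d)$. Set
$$N=\lceil4L\rceil,\qquad h^2=\frac1{e^2N},\qquad\nu=\frac{\delta'a'^2}{8\pi C_1},\qquad v=\nu h^2.$$
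Then $v\le1$ and (i) holds.

Take $c_j=c_j^+-c_j^-$ from Lemma 7, and let $\beta=\sum_jc_j^-j^2$. For $\tau\in[0,1]$, let $V_\tau=\sum_jjP_j$, where the $P_j$ are independent Poisson variables with means $\nu(\tau c_j^++(1-\tau)c_j^-)$. For $k=0,1$, define a preliminary prior by assigning independent copies of $hV_k$ to the blocks of $\Sigma_m$. There are $p=\lceil d/m\rceil\le4d^2/\rho^2$ blocks, and the sum of their squared sizes is at most $\rho^2$.

*Distance between the mixtures.* Let $\varphi$ be the standard normal density. With $Z$ independent of $V_\tau$, put
$$X_\tau=hV_\tau+\sqrt{(1-\tau)v}\,Z,\qquad f_\tau(y)=\mathbf E\varphi(y-X_\tau).$$
Then $f_0$ and $f_1$ are the densities of one block observation under the two hypotheses. Differentiating the characteristic function in $\tau$ gives $\partial_\tau f_\tau(y)=\nu\,\mathbf Eg(y-X_\tau)$, where
$$g(y)=\sum_jc_j\big(\varphi(y-jh)-\varphi(y)\big)-\frac{h^2}2\varphi''(y).$$

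Expand $\varphi(y-b)=\varphi(y)\sum_lb^l\mathrm{He}_l(y)/l!$ in Hermite polynomials. By Lemma 7, all terms of degree $l\le N+2$ cancel in $g$. Orthogonality and $l!\ge(l/e)^l$ give
$$\int\frac{g^2}\varphi=\sum_{l>N+2}\frac{h^{2l}}{l!}\Big(\sum_jc_jj^l\Big)^2\le C_1^2\sum_{l>N}\Big(\frac{eN^2h^2}l\Big)^l\le C_1^2e^{-N}.$$
By the Cauchy–Schwarz inequality, $(\partial_\tau f_\tau(y))^2\le\nu^2f_\tau(y)\,\mathbf E[(g^2/\varphi)(y-X_\tau)]$. Hence
$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int_0^1\!\!\int\frac{(\partial_\tau f_\tau)^2}{4f_\tau}\,dy\,d\tau\le\frac{\nu^2C_1^2e^{-N}}4.$$
The squared Hellinger distance is subadditive over products, and $\nu\le Ls/(8\pi C_1d)$. For the $p$-fold products it is therefore at most $(8\pi)^{-2}L^2e^{2L-N}\le(8\pi)^{-2}$. Their total variation distance is thus less than $1/4$.

*Sparsity.* The integer-valued variable $V_k$ has a real characteristic function that is at least $e^{-\nu C_1\omega^2/2}$. If $U$ is uniform on $[-\pi,\pi]$, then $|U|$ is stochastically smaller than $\sqrt{2\pi}|Z|$. Fourier inversion gives
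$$\mathbf P(V_k=0)\ge\mathbf Ee^{-\nu C_1U^2/2}\ge(1+2\pi C_1\nu)^{-1/2}=\frac{1-\delta'}{\sqrt{(1-\delta')^2+\delta'/4}}\ge(1-\delta')\Big(1+\frac{\delta'}4\Big).$$
The number of non-zero entries of $\theta$ therefore has mean at most $d\delta'-d\delta'/(4a')\le s-s/(8\sqrt L)$. Its variance is at most $\rho^2$. By Chebyshev's inequality, it exceeds $s$ with probability at most $64Le^{-2L}$.

*The norm.* We have $\mathbf E\|\theta\|^2=dv(\beta+k)$. The second and fourth cumulants of the centered variable $V_k$ are at most $C_1\nu$, so
$$\operatorname{Var}\|\theta\|^2\le h^4\rho^2(C_1\nu+2C_1^2\nu^2).$$
Since $\nu\gtrsim s/d$, a deviation larger than $dv/4$ has probability $\lesssim\rho^2/(sd)\le e^{-2L}$.

For large $K_0$, each preliminary prior thus gives mass at least $7/8$ to the set of $\theta\in B_0(s,d)$ with $|\|\theta\|^2-dv(\beta+k)|\le dv/4$. Let $\Pi_k$ be the prior conditioned on this set. Then (ii) holds. Conditioning changes each mixture by at most $1/8$ in total variation, which gives (iii). ∎

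**Proof of Theorem 5.** Let $J=\lfloor t/3\rfloor$. By Theorem 2 and Lemma 1, it is enough to obtain the rate $\phi^*(s,\rho^2J)$. If $s<2K_0\rho\sqrt J$, this rate is $\lesssim\phi(s,\rho^2J)$, and Theorem 2 applies again.

Otherwise $J\le s^2/\rho^2\le s$. Set
$$d'=\lfloor d/J\rfloor,\qquad s'=\lfloor s/J\rfloor,\qquad\rho'=\rho\sqrt{d'/d}.$$
Then $\rho'\ge\sqrt{d'}$, $K_0\rho'\le s'\le d'$ and $s'/\rho'\asymp s/(\rho\sqrt J)$. Take $J$ independent copies of the construction of Lemma 8 for $(s',d',\rho')$. Fewer than $J$ coordinates remain, and we give them zero mean and independent noise. The resulting vectors are $s$-sparse. All blocks have size at most $\rho^2/d\le\lambda$, so the covariance matrix lies in $\mathcal M(\rho,\lambda)$.

The overlap of two product measures is at least the product of the overlaps of their factors. The laws $\mathcal N(0,1)$ and $\mathcal N(0,1+v)$ have overlap at least $1/2$. The total overlap is therefore at least $4^{-J}\ge2e^{-t}$. By (i) and (ii), the squared gap between the norms under the two priors is
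$$\gtrsim Jd'v\gtrsim\frac{s}{\log(s'/\rho')}\asymp\phi^*(s,\rho^2J).$$
Since $\sigma^2\le2$ under both hypotheses, (R) completes the proof. ∎

**Proof of Theorem 6.** Write $\phi^*=\phi^*(s,\rho^2)$ and $a=(1-s/d)^{-1}$.

*Upper bound.* The risk of $\|Y\|$ is at most $\sigma^2d$. Suppose that $a^2\phi^*<d$. Integrating (1) and using Lemma 1, we get
$$\sigma^{-2}\mathbf E(\hat N^*-\|\theta\|)^2\lesssim a^2\psi^*(a^8)\lesssim a^2\big(\phi^*+(s\wedge\rho)a^8\big).$$
If $a\le2$, this is $\lesssim a^2\phi^*$. If $a>2$, then $s>d/2\ge\rho/2$, so $\phi^*\asymp s/\ell$ with $\ell=\log(e+s/\rho)$. The condition $a^2\phi^*<d$ gives $a^2\lesssim\ell$. Hence $\rho a^8\lesssim\rho\ell^4\lesssim s/\ell\asymp\phi^*$, as required.

*Lower bound.* If $s<K_0\rho$, then $d\wedge a^2\phi^*\lesssim\phi(s,\rho^2)$. For $s\le d/2$ this holds because $a\le2$, and for $s>d/2$ because $\phi(s,\rho^2)\gtrsim s\wedge\rho\gtrsim d$. Theorem 2 with $t=3$ gives the result.

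If $s\ge K_0\rho$, Lemma 8 and (R) give a lower bound of order $s(a^2\wedge L)/L$. This equals $a^2\phi^*$ if $a^2\le L$. Otherwise $a>2$, and it equals $s>d/2$. ∎

**Proof of Proposition 1.** Let $\theta$ equal $\mu$ on the first block and zero on the second. The data reduce to $X_1=\mu+\sigma Z_1$ and $X_2=\sigma Z_2$, with independent standard normal $Z_1,Z_2$. Write $\hat T=\sqrt s\,g(X_1,X_2)$.

Take $\sigma=\gamma:=\frac13(1+R_1/s)^{-1/2}$ and draw $\mu\sim\mathcal N(0,1-\gamma^2)$. Then $(X_1,X_2)\sim\mathcal N(0,1)\otimes\mathcal N(0,\gamma^2)$. This density is at most $1/\gamma$ times the density under $\theta=0$, $\sigma=1$. Therefore
$$\sqrt{8/9}\le\|\mu\|_{L^2}\le\|g\|_{L^2}+\|g-|\mu|\|_{L^2}\le\sqrt{\frac{R_0}{\gamma s}}+\gamma\sqrt{\frac{R_1}s}\le\sqrt{\frac{R_0}{\gamma s}}+\frac13.$$
Hence $R_0\ge\gamma s/4$, which is the claim. ∎

### 6.5. Proof of Corollary 1

Let $t=\log(1/\eta)$ and $\lambda=\lambda_\rho$. By Theorem 1 at level $2t$ and Lemma 1, there is $b\lesssim\sigma\sqrt{\psi(t)}$ such that $\mathbf P(|\hat N-\|\theta\||>b)\le\eta^2$ over the whole class. The test that rejects when $\hat N>b$ has total error at most $2\eta^2\le\eta$ at radius $3b$.

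Conversely, apply Lemma 5 with $J=\lfloor t/3\rfloor$. At all radii up to $c\sigma\sqrt{\psi(t)}$, every test has total error at least $4^{-J}>\eta$.

If $\rho^2\ge2d$, then $\lambda_\rho\asymp\rho$, and the last assertion follows from Lemma 1. ∎
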